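# Strongly Monotone Bayesian Games with Private Data: Convergence Rates, Non-Convergence, and a Characterization of Epistemic Risk Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When past type profiles are public and a dominance condition holds, the equilibria of risk-averse Bayesian learners are known to approach the oracle Bayesian Nash equilibrium (BNE) under the true type distribution. We study what happens when each player learns only from its own exogenous reports of past types. Games are strongly monotone, and players are risk neutral toward aleatoric uncertainty. They evaluate epistemic uncertainty by law-invariant convex risk measures that are $L^1$-Lipschitz on bounded sets. Under regularity conditions on the statistical model and the heterogeneous priors, we show that every equilibrium converges to the oracle BNE at rate $t^{-1/2}$ if epistemic risk aversion is absent or small, or if the dominance condition holds. We then show that the expectation is the only risk measure in this class that guarantees convergence in all strongly monotone games in which each player uses either that measure or the expectation. For every other coherent measure in the class, including conditional value-at-risk at any level in $(0,1)$, we construct a five-player quadratic game with a common prior and one risk-averse player in which equilibria exist and *all* of them eventually stay a fixed distance from the unique oracle BNE. This happens almost surely for every true parameter, although every posterior concentrates at the parametric rate and the private share of the information can be arbitrarily small.

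## 1 Introduction

In a Bayesian game, each player acts on its own type and on a belief about its rivals' types. The classical theory derives these beliefs from a commonly known distribution (Harsanyi, 1967). In applications the distribution is estimated from data, so it matters whether learning can stand in for common knowledge.

Tao and Xu (2026) give a positive answer for myopic players who learn a parametric type distribution. In their BNE among risk-averse Bayesian learners (BNE-RABL), a player applies a risk measure to its posterior over the parameter, as in Wu et al. (2018). In their BNE based on Bayesian predictive distributions (BNE-BPD), it integrates the parameter out. Both equilibria converge to the oracle BNE, and so they approximate each other. The analysis assumes that every past type profile is public. It also uses a dominance condition, of the kind in Su and Xu (2025), which makes best responses contractive.

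Types such as costs or valuations often remain private after play. A player then does not know its rivals' posteriors, and this changes the role of epistemic uncertainty. After $t$ rounds a posterior occupies a window of width $t^{-1/2}$, while a rival's private estimate fluctuates on the same scale. The rival's expected action can therefore vary by order one across the window. Posterior concentration alone no longer makes the risk premium vanish.

Earlier work on higher-order beliefs does not settle the matter. Cripps et al. (2008) prove common learning from private signals when the parameter and signal sets are finite. Liang (2020) studies different learning rules applied to public data. In global games, small private noise selects among several equilibria (Carlsson and van Damme, 1993), and ambiguity about signal quality affects the selection (Ui, 2024). Our games have a single oracle equilibrium.

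Robustness theory suggests that this equilibrium should survive. A strongly monotone game has a unique correlated equilibrium (Ui, 2008), and in finite games a unique correlated equilibrium is robust to incomplete information under a common prior (Kajii and Morris, 1997; see also Morris and Ui, 2026). On the other hand, Oyama and Tercieux (2010) show that with freely chosen non-common priors, robustness generically requires unique rationalizability. Risk aversion can also act like an inconsistency of beliefs (Liu, 2026). In our setting the beliefs cannot be chosen freely. They come from i.i.d. sampling, and their distortion is determined by the equilibrium losses.

Throughout, players are risk neutral toward aleatoric uncertainty, learn only from exogenous reports of past types, and use epistemic risk measures that are regular in the sense of Definition 2.1. We make three contributions.

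**(a) Convergence with private data.** Under Assumptions 2.1 and 3.1, every BNE-BPD of a strongly monotone game converges to the oracle BNE at rate $t^{-1/2}$, in mean square over types and with high probability. The same holds for every BNE-RABL if risk aversion is small relative to the interaction, if the dominance condition holds, or if the data are public (Theorem 4.1). Reports may be arbitrarily correlated across players.

**(b) Non-convergence of all equilibria.** For every regular risk measure with first-order aversion, there is a strongly monotone quadratic game, satisfying the same assumptions, in which one player with that measure keeps every BNE-RABL away from the oracle BNE (Theorem 5.1). This covers every regular coherent measure except the expectation. In the same game the BNE-BPD converges, so the two models do not approximate each other.

**(c) Characterization of risk neutrality.** For every regular measure other than the expectation, including the entropic measure, there is such a game in which some equilibrium sequence fails to converge (Theorem 5.2). Together with (a), this characterizes the expectation (Corollary 5.1).

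Section 2 introduces the risk measures and games, and Section 3 the learning model. Section 4 proves convergence and Section 5 proves non-convergence. Section 6 discusses the limits of the results.

## 2 Preliminaries

### 2.1 Risk measures

Random losses are defined on a nonatomic standard probability space, and $\xi$ always denotes a standard normal variable.

**Definition 2.1.** A functional $\rho:L^\infty\to\mathbb R$ is a *regular risk measure* if it is monotone, cash invariant, convex and law invariant, $\rho(0)=0$, and for every $B$ there is $\bar\omega_B$ such that
$$|\rho(Y)-\rho(Y')|\le \bar\omega_B\,\mathbb E|Y-Y'|\qquad\text{whenever }|Y|,|Y'|\le B .$$

This is a nonsmooth analogue of the gradient regularity in Tao and Xu (2026). It implies that each subgradient of $\rho$ at a loss bounded by $B$ is a density $\omega$ with $0\le\omega\le\bar\omega_{B+1}$ and $\mathbb E\omega=1$. The expectation, the conditional value-at-risk $\mathrm{CVaR}_\beta$ with $\beta\in(0,1)$, and the entropic measure are regular.

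A regular risk measure is monotone in the convex order (Föllmer and Schied, 2011, Section 4.5). Hence the risk premium $D(Y):=\rho(Y)-\mathbb EY$ is nonnegative. It is convex and is unchanged when a constant is added to $Y$. Define
$$D_0(Y):=\lim_{s\downarrow0}D(sY)/s .$$
This functional is sublinear, law invariant and Lipschitz in $L^1$ with constant $\ell:=1+\bar\omega_1$. We extend it to $L^1$ by continuity.

We call $\rho$ *non-neutral* if $D\not\equiv0$. Following Segal and Spivak (1990), we call it *first-order averse* if $D_0\not\equiv0$. For a coherent measure $D_0=D$, so the two notions agree. The entropic measure is non-neutral but not first-order averse.

**Lemma 2.1.** *Let $\rho$ be regular. If it is non-neutral, then $D(s\mathbf 1_{\{\xi>0\}})>0$ for all large $s$. If it is first-order averse, then $D_0(\xi)>0$.*

**Proof.** A centered $Y$ with $|Y|\le B$ is dominated in convex order by $B\operatorname{sign}\xi$. This gives the first claim. In the second case it gives $D_0(\operatorname{sign}\xi)>0$. Let $\xi_k$ be $\xi$ truncated at $\pm k$. Conditioning on the sign gives $D_0(\xi_k)\ge \mathbb E|\xi_k|\,D_0(\operatorname{sign}\xi)$. Now let $k\to\infty$. ∎

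### 2.2 Strongly monotone Bayesian games and the oracle equilibrium

Player $i\in N=\{1,\dots,n\}$ has a type $\theta_i\in\Theta_i$, an action $a_i\in\mathcal A_i$ and a loss $c_i(a,\theta)$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 2.1.** (a) The sets $\Theta_i$ and $\mathcal A_i$ are nonempty, compact and convex. The loss $c_i$ and its gradient $F_i:=\nabla_{a_i}c_i$ are continuous. (b) There are $M>0$ and $L_{ij}\ge0$, with $L_{ii}=0$, such that for all $a,a',\theta$,
$$\sum_i\langle F_i(a,\theta)-F_i(a',\theta),a_i-a_i'\rangle\ge M|a-a'|^2,$$
$$|F_i(a_i,a_{-i},\theta)-F_i(a_i,a'_{-i},\theta)|\le\sum_{j}L_{ij}|a_j-a_j'| .$$

Then $c_i$ is $M_i$-strongly convex in $a_i$ for some $M_i\ge M$. Let $L$ be the operator norm of the matrix $(L_{ij})$, and let $\Gamma_{ij}:=L_{ij}/M_i$. The *dominance condition* is that the spectral radius of $\Gamma$ is less than one. We fix bounds $|c_i|\le\bar c$ and $|F_i|\le\bar g$.

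Let $\eta^*$ be the true type distribution. The *oracle BNE* is the profile $f^*$ satisfying
$$\big\langle \mathbb E_{\eta^*}[F_i(f^*(\theta),\theta)\mid\theta_i],\,a_i-f_i^*(\theta_i)\big\rangle\ge0\qquad\forall a_i\in\mathcal A_i \tag{2.1}$$
for every $i$ and almost every $\theta_i$. This is a continuous, strongly monotone variational inequality on a closed bounded convex subset of $L^2(\eta^*)$. It therefore has exactly one solution (Kinderlehrer and Stampacchia, 1980; Ui, 2016).

## 3 Repeated Bayesian games and private learning

### 3.1 The model

**Model specification 3.1.**

(a) **Types.** The profiles $\theta^1,\theta^2,\dots$ are i.i.d. with law $\eta^*=\eta(\cdot;\zeta^*)$. The family $\eta(\cdot;\zeta)$ has almost everywhere positive densities $p(\theta;\zeta)$, with marginals $p_i(\theta_i;\zeta)$. The parameter set $\mathcal Z\subset\mathbb R^d$ is convex and contains $\zeta^*$ in its interior.

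(b) **Observation.** After round $s$, player $i$ receives a report $o_i(\theta^s)$, where $o_i$ is a fixed measurable map that reveals at least $\theta_i^s$. Past actions and losses are not observed. After $t$ rounds its history is $X_i=(o_i(\theta^1),\dots,o_i(\theta^t))$.

(c) **Updating.** Player $i$ has a prior density $m_i$ and forms the posterior $\mu_i=\mu_i(\cdot\mid X_i)$ by Bayes' formula. Priors, report maps and risk measures are common knowledge. Histories are private.

(d) **Objectives.** In round $t+1$, with current profile $\theta$, a strategy is a measurable map $f_i(X_i,\theta_i)\in\mathcal A_i$. Given $f_{-i}$, the expected loss under parameter $\zeta$ is
$$C_i(a_i;\zeta):=\mathbb E_\zeta\big[c_i(a_i,f_{-i}(X_{-i},\theta_{-i}),\theta)\mid X_i,\theta_i\big].$$
Player $i$ is myopic and has a regular epistemic risk measure $\rho_i$. ∎

**Definition 3.1.** A profile $f$ is a *BNE-RABL* if, for each $i$ and almost every $(X_i,\theta_i)$, the action $f_i(X_i,\theta_i)$ minimizes $\rho_i(C_i(a_i;\zeta))$, where $\zeta\sim\mu_i$. It is a *BNE-BPD* if this action instead minimizes the mean of $C_i(a_i;\zeta)$ under $\mu_i^{\theta_i}(d\zeta)\propto p_i(\theta_i;\zeta)\mu_i(d\zeta)$.

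When every $o_i$ is the identity, these are the two models of Tao and Xu (2026) with the expectation as the aleatoric and the predictive risk measure. Under a common prior, the BNE-BPD solves a variational inequality of the form (2.1) with types $(X_i,\theta_i)$. It then exists and is unique.

We write $\mathbb P_\zeta$ for the law of the past profiles under $\zeta$. At the realized histories $X=(X_1,\dots,X_n)$, we measure the error by
$$\operatorname{err}(f):=\Big(\int|f(X,\theta)-f^*(\theta)|^2\,\eta^*(d\theta)\Big)^{1/2}.$$

### 3.2 Statistical regularity

Let $d_{\rm TV}$ be the total variation distance and $d_{\rm H}$ the $L^2$ distance between square roots of densities. Then $d_{\rm TV}\le d_{\rm H}$.

**Assumption 3.1.** (a) There is $L_\eta>0$ such that, for all $\zeta$, $i$ and $\theta_i$,
$$d_{\rm H}(\eta(\cdot;\zeta),\eta^*)\le L_\eta|\zeta-\zeta^*|,\qquad d_{\rm TV}(\eta(\cdot\mid\theta_i;\zeta),\eta^*(\cdot\mid\theta_i))\le L_\eta|\zeta-\zeta^*|.$$
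(b) The priors are positive, $m_1$ is bounded and continuous, and each $\log(m_i/m_1)$ is Lipschitz.

(c) There are $\kappa_0>0$ and estimators $\hat\zeta_i(X_i)\in\mathcal Z$ such that the events
$$G_i:=\big\{\mathbb E_{\mu_i}\exp(\kappa_0\sqrt t\,|\zeta-\hat\zeta_i|)\le2\big\}$$
satisfy $\sup_\zeta\mathbb P_\zeta(G_i^c)=O(t^{-k})$ for every $k$.

Condition (c) says that each player's posterior concentrates at the parametric rate. It holds, with $G_i^c$ empty, if the prior is log-concave and the log-likelihood of a report is uniformly strongly concave in $\zeta$. The posterior is then strongly log-concave with modulus proportional to $t$. No assumption is made about what one player knows of another's estimate.

## 4 Non-asymptotic convergence with private data

We measure risk aversion by
$$\chi:=\max_i\,\sup\{\|\omega-1\|_{L^2}:\ \omega\in\partial\rho_i(Y),\ |Y|\le\bar c\}.$$
The expectation has $\chi=0$, and $\mathrm{CVaR}_\beta$ has $\chi\le\sqrt{\beta/(1-\beta)}$. Let $\bar\omega$ be a common upper bound for these subgradients. For the BNE-BPD we set $\chi=0$ and $\bar\omega=1$.

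Monotonicity can be used only if all players' optimality conditions are averaged under one law. For a bound at $\zeta^*$, that law must concentrate near $\zeta^*$ while changing each posterior only slightly. We use an exponential weight, in the manner of Agmon (1982). For $0<\kappa\le\kappa_0/4$, let
$$\pi(d\zeta)\propto m_1(\zeta)\exp(-\kappa\sqrt t\,|\zeta-\zeta^*|)\,d\zeta .$$
Under the reference law $\mathbb Q$, we draw $\zeta$ from $\pi$, the past profiles from $\mathbb P_\zeta$, and the current profile $\theta$ independently from $\eta^*$. Let $\pi_i$ be the law of $\zeta$ given $X_i$ under $\mathbb Q$, and let $\mathbb E_i:=\mathbb E_{\mathbb Q}[\,\cdot\mid X_i,\theta_i]$.

For fixed $\kappa$, the normalizing constant of $\pi$ is of order $t^{-d/2}$. Hence, for large $t$, every finite $p\ge1$ and every $\varepsilon\in(0,1)$,
$$\big\|\zeta-\zeta^*\big\|_{L^p(\pi)}=O(t^{-1/2}),\qquad \pi\Big(|\zeta-\zeta^*|\le\frac{\varepsilon}{2L_\eta\sqrt t}\Big)\ge c\,\varepsilon^d. \tag{4.1}$$
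Here and below, $c$ and $C$ are positive constants that do not depend on $t$, on $\varepsilon$ or on the equilibrium.

**Lemma 4.1.** *Under Assumption 3.1, the following hold for large $t$.*

*(i) On $G_i$, let $\omega\in[0,\bar\omega]$ be a density with respect to $\mu_i$ with $\|\omega-1\|_{L^2(\mu_i)}\le\chi$. Then $\varpi:=\omega\,d\mu_i/d\pi_i$ satisfies*
$$\|\varpi-1\|^2_{L^2(\pi_i)}\le\chi_\kappa^2:=\chi^2+C_0\kappa,$$
*where $C_0$ does not depend on $\kappa$.*

*(ii) The quantity $\Delta_i:=(\mathbb E_{\mu_i}|\zeta-\zeta^*|^2)^{1/2}$ satisfies $\|\Delta_i\mathbf 1_{G_i}\|_{L^p(\mathbb Q)}=O(t^{-1/2})$ for every finite $p$.*

**Proof.** Part (i). Let $\psi$ be the function $\log(m_i/m_1)+\kappa\sqrt t|\zeta-\zeta^*|$ minus its value at $\hat\zeta_i$. Put $u:=\sqrt t|\zeta-\hat\zeta_i|$. For large $t$ we have $|\psi|\le2\kappa u$. The likelihoods cancel in Bayes' formula, so
$$d\mu_i/d\pi_i=e^{\psi}\,\mathbb E_{\mu_i}e^{-\psi}.$$
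Since $|e^{\pm\psi}-1|\le2\kappa ue^{\kappa_0u/2}$, on $G_i$ we obtain $\mathbb E_{\mu_i}|d\mu_i/d\pi_i-1|\le C\kappa$, with $C$ depending only on $\kappa_0$. Therefore
$$\|\varpi-1\|^2_{L^2(\pi_i)}=\mathbb E_{\mu_i}\Big[\omega^2\frac{d\mu_i}{d\pi_i}\Big]-1\le\chi^2+C\bar\omega^2\kappa .$$

Part (ii). On $G_i$, both $\mathbb E_{\mu_i}u^2$ and $\mathbb E_{\pi_i}u=\mathbb E_{\mu_i}[ue^{-\psi}]/\mathbb E_{\mu_i}e^{-\psi}$ are bounded; the denominator is bounded below by Jensen's inequality. Two applications of the triangle inequality give $\Delta_i\le\mathbb E_{\pi_i}|\zeta-\zeta^*|+Ct^{-1/2}$. Conditional expectation contracts $L^p(\mathbb Q)$, so (4.1) gives the claim. ∎

For an equilibrium $f$, put $e_i:=f_i(X_i,\theta_i)-f_i^*(\theta_i)$ and
$$U_i:=F_i(f_i,f^*_{-i},\theta)-F_i(f^*,\theta),\qquad V_i:=F_i(f,\theta)-F_i(f_i,f^*_{-i},\theta).$$
By Assumption 2.1, $\langle U_i,e_i\rangle\ge M_i|e_i|^2$ and $|V_i|\le\sum_jL_{ij}|e_j|$.

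**Lemma 4.2.** *Let Assumptions 2.1 and 3.1 hold, let $t$ be large, and let $f$ be a BNE-RABL or a BNE-BPD. For almost every $(X_i,\theta_i)$ in $G_i$, there is a weight $\varpi_i(\zeta)$ as in Lemma 4.1(i) such that*
$$\mathbb E_i\langle U_i+\varpi_iV_i,e_i\rangle\le\mathcal E_i|e_i|. \tag{4.2}$$
*The error term satisfies $\|\mathcal E_i\mathbf 1_{G_i}\|_{L^p(\mathbb Q)}=O(t^{-1/2})$ for $p=2$. For a BNE-RABL it does so for every finite $p$.*

**Proof.** Consider first a BNE-RABL. The derivative of player $i$'s objective in the direction $-e_i$ is nonnegative. The function $C_i$ is differentiable in $a_i$ uniformly in $\zeta$, and the directional derivative of $\rho_i$ is a maximum over subgradients. Hence some $\omega\in\partial\rho_i(C_i(f_i;\cdot))$ satisfies
$$\mathbb E_{\mu_i}\big[\omega\langle\nabla C_i(f_i;\zeta),e_i\rangle\big]\le0 .$$
Replacing $\eta(\cdot\mid\theta_i;\zeta)$ by $\eta^*(\cdot\mid\theta_i)$ changes $\nabla C_i$ by at most $2\bar gL_\eta|\zeta-\zeta^*|$. Thus
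$$\mathbb E_i[\varpi_i\langle F_i(f,\theta),e_i\rangle]\le\mathcal E_i|e_i|,\qquad\mathcal E_i:=2\bar g\bar\omega L_\eta\Delta_i. \tag{4.3}$$

For a BNE-BPD, (4.3) holds with $\omega=1$ once $2\bar g\,d_{\rm TV}(\mu_i^{\theta_i},\mu_i)$ is added to $\mathcal E_i$. To bound this term, apply the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ in $L^2(\mu_i)$ to $a=\sqrt{p_i(\theta_i;\cdot)}$ and the constant $b=\sqrt{p_i(\theta_i;\zeta^*)}$. Taking marginals does not increase $d_{\rm H}$, so
$$\int d_{\rm TV}(\mu_i^{\theta_i},\mu_i)^2\,p_i(\theta_i;\zeta^*)\,d\theta_i\le4\,\mathbb E_{\mu_i}d_{\rm H}(\eta(\cdot;\zeta),\eta^*)^2\le4L_\eta^2\Delta_i^2 .$$
In both cases Lemma 4.1(ii) gives the stated bound on $\mathcal E_i$.

Finally, given $(X_i,\theta_i)$, both $F_i(f^*,\theta)$ and $U_i$ depend only on $\theta_{-i}$, which is independent of $\zeta$ under $\mathbb Q$. The weight $\varpi_i$ has mean one, so it can be dropped from these two terms. Now (2.1) and (4.3) give (4.2). ∎

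**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold. Let $f^t$ be any BNE-BPD after $t$ rounds. Alternatively, let $f^t$ be any BNE-RABL and suppose that one of the following holds:*

*(a) $\chi L<M$;*

*(b) the spectral radius of $\Gamma$ is less than one;*

*(c) all players receive the same reports.*

*Then there are $C$ and $T$, independent of the choice of equilibrium, such that for all $t\ge T$ and $\varepsilon\in(0,1)$,*
$$\mathbb P_{\zeta^*}\big(\operatorname{err}(f^t)\le C\varepsilon^{-(d+1)/2}\,t^{-1/2}\big)\ge1-\varepsilon .$$

**Proof.** We first show that
$$\|e\|_{L^2(\mathbb Q)}=O(t^{-1/2}). \tag{4.4}$$

Case (a) and the BNE-BPD. Choose $\kappa$ so that $\chi_\kappa L<M$. By (4.2) and the Cauchy–Schwarz inequality, on $G_i$,
$$\mathbb E_i\langle U_i+V_i,e_i\rangle\le|e_i|\big(\chi_\kappa(\mathbb E_i|V_i|^2)^{1/2}+\mathcal E_i\big). \tag{4.5}$$
Off $G_i$ the left side is bounded, and $\mathbb Q(G_i^c)=O(1/t)$. Integrate, sum over $i$ and use strong monotonicity. With norms in $L^2(\mathbb Q)$, this gives
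$$M\|e\|^2\le\chi_\kappa L\|e\|^2+Ct^{-1/2}\|e\|+C/t,$$
and (4.4) follows.

Case (b). Fix any admissible $\kappa$. For $p\ge2$ with conjugate exponent $p'$, interpolation between $L^1$ and $L^2$ gives $\|\varpi_i\|_{L^{p'}(\pi_i)}\le(1+\chi_\kappa^2)^{1/p}$. By (4.2) and Hölder's inequality, on $G_i$,
$$|e_i|\le(1+\chi_\kappa^2)^{1/p}\sum_j\Gamma_{ij}(\mathbb E_i|e_j|^p)^{1/p}+\mathcal E_i/M_i .$$
So the vector $\mathbf e$ with entries $\|e_i\|_{L^p(\mathbb Q)}$ satisfies $\mathbf e\le(1+\chi_\kappa^2)^{1/p}\,\Gamma\mathbf e+O(t^{-1/2})$ componentwise. For large $p$, the nonnegative matrix on the right has spectral radius less than one. This gives (4.4).

Case (c). Given $(X_i,\theta_i)$, the term $V_i$ now depends only on $\theta_{-i}$. Hence (4.5) holds with $\chi_\kappa$ replaced by zero, and we conclude as in case (a).

It remains to pass from $\mathbb Q$ to $\mathbb P_{\zeta^*}$. For $\zeta$ in the ball in (4.1), subadditivity of $d_{\rm H}^2$ over independent rounds gives $d_{\rm TV}(\mathbb P_\zeta,\mathbb P_{\zeta^*})\le\varepsilon/2$. Average over this ball and use Markov's inequality with (4.4):
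$$\mathbb P_{\zeta^*}(\operatorname{err}(f^t)>x)\le\frac\varepsilon2+\frac{\mathbb Q(\operatorname{err}(f^t)>x)}{c\,\varepsilon^d}\le\frac\varepsilon2+\frac{C}{\varepsilon^d\,t\,x^2}.$$
Choose $x$ so that the last term equals $\varepsilon/2$. ∎

The theorem bounds every equilibrium and does not assert existence. Case (b) is in the spirit of Weinstein and Yildiz (2007), who show that contraction damps higher-order beliefs. Unlike the matrix in Tao and Xu (2026), our $\Gamma$ does not involve the epistemic risk measure.

Case (a) needs no contraction. For example, linear Cournot competition among $n\ge3$ firms with private costs violates the dominance condition. It satisfies (a) whenever $\chi<1/(n-1)$.

## 5 Non-convergence under epistemic risk aversion

We now show that conditions (a)–(c) cannot simply be dropped, whichever non-neutral regular risk measure is used.

### 5.1 The setup

**Information.** There are five players with the common prior $\mathcal N(0,1)$ on $\mathcal Z=\mathbb R$. Their types are $\theta_i=\Phi(\tilde\theta_i)\in[0,1]$, where $\Phi$ is the normal distribution function. Given $\zeta$, the variables $\tilde\theta_i\sim\mathcal N(\zeta,1/\tau_i)$ are independent, and $\tau_5=1$. Thus $\tau_i$ is the Fisher information carried by $\theta_i$.

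Players 1 to 4 are partitioned into blocks. Each of them is told $\theta_5$ and the types in its own block. Player 5 is told only $\theta_5$. Every posterior is Gaussian with variance at most $1/t$, and Assumption 3.1 holds at every $\zeta^*$.

Fix the public history and write $\zeta=y+\sigma h$, where $y$ is the public posterior mean and $\sigma^2=1/(1+t)$. Then $h$ has the standard normal law $\gamma$. A block $B$ with $\tau_B:=\sum_{i\in B}\tau_i$ has a standardized sample mean $z_B$, which is sufficient for $h$. The pair $(h,z_B)$ is standard bivariate normal with correlation
$$r_{B,t}=\Big(\frac{t\tau_B}{1+t+t\tau_B}\Big)^{1/2}\longrightarrow r_B:=\Big(\frac{\tau_B}{1+\tau_B}\Big)^{1/2}.$$
The limit $r_B$ can be any number in $(0,1)$. The blocks' data are independent given $h$.

In this section, norms and inner products are those of $L^2(\gamma)$. We put $\bar r:=\sqrt{1-r^2}$ and $T_r\psi(z):=\mathbb E\psi(rz+\bar r\xi)$. Conditional expectation between $h$ and $z_B$, in either direction, is $T_{r_{B,t}}$.

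The orthonormal Hermite polynomials, among them $H_1=z$ and $H_2=(z^2-1)/\sqrt2$, satisfy $T_rH_k=r^kH_k$. So $T_r$ is compact and $T_rT_{r'}=T_{rr'}$. Finally, let $\varphi(x):=\min\{x_+,1\}$.

**Losses.** Player 1 uses a regular risk measure $\rho$, and the other players use the expectation. Players 1 and 2 belong to the same block and choose $u_1,u_2\in[-2\lambda,2\lambda]$. Player 4, who is in another block, chooses $v$ from a compact subinterval of $[0,2]$. With $w:=u_2-u_1$, $S:=u_1+u_2$ and $\Lambda\ge3$, let
$$c_1=\tfrac\Lambda2S^2+\tfrac12w^2+\lambda(2\lambda-w)v,\qquad c_2=\tfrac\Lambda2S^2+\tfrac12w^2+\lambda u_2v. \tag{5.1}$$
One may read $w$ as a trade in exposure to $v$ between two equally informed players with different risk attitudes.

All remaining actions are *trackers*, listed in an order $b_1,\dots,b_k=v$. Each lies in a compact interval and belongs to one of players 2 to 5. It adds $\kappa_j(b_j-l_j)^2/2$ to its owner's loss, where $\kappa_j>0$. The *target* $l_j$ is an affine function of $w$, the earlier trackers and $\theta_5$. It involves neither the owner's actions nor the owner's type. Players 3 to 5 have no other losses.

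**Lemma 5.1.** *For any $\lambda>0$ and any such targets, the weights $\kappa_j$ and $\Lambda$ can be chosen so that Assumption 2.1 holds.*

**Proof.** Only strong monotonicity needs proof. Let $\Delta$ denote differences between two action profiles. The monotonicity form is
$$\Lambda(\Delta S)^2+\lambda\,\Delta v\,\Delta S+(\Delta w)^2+\sum_j\kappa_j\,\Delta b_j(\Delta b_j-\Delta l_j).$$
The $j$th summand is at least $\kappa_j[(\Delta b_j)^2-(\Delta l_j)^2]/2$. Choose $\kappa_1,\kappa_2,\dots$ successively small. The last two terms then form a positive definite form in $(\Delta w,\Delta b_1,\dots,\Delta b_k)$. A large $\Lambda$ absorbs $\lambda\,\Delta v\,\Delta S$. ∎

No loss depends on its owner's type, types are independent given $\zeta$, and best responses are unique. Hence the actions in a BNE-RABL do not depend on current types. Each tracker equals the projection onto its interval of its owner's conditional expectation of the target.

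To describe the trade, define for a random variable $Y\in[0,2]$
$$\mathcal W(Y):=\arg\min_{w\in\mathbb R}\big\{w^2+D(\lambda(2\lambda-w)Y)\big\}.$$
This does not depend on $\Lambda$ or on the weights $\kappa_j$, so those can be chosen last.

**Lemma 5.2.** *(i) We have $0\le\mathcal W(Y)\le\lambda$, and $\mathcal W(Y)=0$ if $Y$ is constant. With $s=\lambda(2\lambda-\mathcal W(Y))\in[\lambda^2,2\lambda^2]$,*
$$\frac{D(sY)}s\le\frac2\lambda\mathcal W(Y)\le\frac{D(2sY)-D(sY)}s. \tag{5.2}$$
*Moreover, $|\mathcal W(Y)-\mathcal W(Y')|^2\le C\,\mathbb E|Y-Y'|$, where $C$ depends only on $\rho$ and $\lambda$.*

*(ii) Fix the public history and let $g(h):=\mathbb E[v\mid h]$. Let $z$ and $r_t$ be the statistic and the correlation of the block of players 1 and 2. Put $Y=g(r_tz+\bar r_t\xi)$. Then $u_1,u_2$ are mutual best responses if and only if $w=\mathcal W(Y)$ and $S=-(w+\lambda\mathbb EY)/\Lambda$.*

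**Proof.** Part (i). The slopes of $s\mapsto\rho(sY)$ lie in $[0,2]$. The minimizer satisfies $2w=\lambda e$, where $e\le2$ is a slope of $s\mapsto D(sY)$ at $s=\lambda(2\lambda-w)$. Thus $w\le\lambda$ and $s\ge\lambda^2$. Convexity and $D(0)=0$ give (5.2), and hence $w\ge0$.

For the last bound, the objectives for $Y$ and $Y'$ are 2-strongly convex. On $[0,\lambda]$ they differ by at most a constant times $\mathbb E|Y-Y'|$.

Part (ii). The two players know each other's actions. Their marginal losses are
$$\Lambda S-w+\lambda e'\qquad\text{and}\qquad\Lambda S+w+\lambda\mathbb EY,$$
where $e'\in[0,2]$ is a slope of $\rho(sY)$ at $s=\lambda(2\lambda-w)$.

If $u_1=2\lambda$, then $S\ge0$ and $\Lambda S-w\ge S-w=4\lambda$. If $u_1=-2\lambda$, then likewise $\Lambda S-w\le-4\lambda$. Neither endpoint is optimal, and the same argument applies to $u_2$. So both marginal losses vanish, which is equivalent to the two stated equations. Conversely, these equations give $|u_1|,|u_2|\le\lambda$, and they imply optimality by convexity. ∎

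### 5.2 Non-convergence of all equilibria

Take the blocks $\{1,2,3\}$ and $\{4\}$, with limiting correlations $r$ and $r'$. The trackers are as follows.

| Owner | Action | Interval | Target |
|---|---|---|---|
| 2 | $\alpha$ | $[0,1]$ | $\theta_5$ |
| 5 | $\bar\alpha$ | $[0,1]$ | $\alpha$ |
| 5 | $\bar w$ | $[0,\lambda]$ | $w$ |
| 3 | $x$ | $[0,1]$ | $w-\bar w$ |
| 3 | $x'$ | $[0,1]$ | $\alpha-\bar\alpha$ |
| 4 | $v$ | $[0,2]$ | $x+x'$ |

In the oracle BNE, $\alpha=\bar\alpha=\mathbb E_{\eta^*}\theta_5$ and all other actions are zero.

Fix the public history. Put $R:=x+x'$ and $\delta_t:=r_t(r'_t)^2$, so that $\delta_t\to\delta:=r(r')^2$. Player 2's forecast is
$$\alpha(z)=\Phi\Big(\frac{y+\sigma r_tz}{\sqrt{2+\sigma^2\bar r_t^2}}\Big).$$
By Lemma 5.2, $w$ is also a function of $z$, and hence so is $R$. Player 4 chooses $v=T_{r_tr_t'}R$, which gives $g=T_{\delta_t}R$. The equilibrium conditions therefore reduce to
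$$\begin{aligned}w(z)&=\mathcal W\big((T_{\delta_t}R)(r_tz+\bar r_t\xi)\big),\\ R&=\varphi(w-\bar w)+\varphi(\alpha-\bar\alpha),\qquad\bar w=\int w\,d\gamma,\quad\bar\alpha=\int\alpha\,d\gamma .\end{aligned} \tag{5.3}$$

The term $\varphi(\alpha-\bar\alpha)$ is a vanishing disturbance that is asymptotically convex in $z$. We show that the feedback through $w$ turns curvature of either sign into larger positive curvature. A small solution then has no way to offset the disturbance. The argument resembles cone expansion (Krasnosel'skii, 1964).

At small amplitudes, the relevant operators are
$$\mathcal Dg(z):=D_0\big(g(rz+\bar r\xi)\big),\qquad Pw:=\Big(w-\int w\,d\gamma\Big)_+ .$$
On $L^2(\gamma)$, $\mathcal D$ is $\ell$-Lipschitz and $P$ is 1-Lipschitz. Both are positively homogeneous. If $g$ is affine, then $\mathcal Dg$ is constant and $P\mathcal Dg=0$.

**Lemma 5.3.** *Let $\rho$ be regular and first-order averse, and let $r\in(0,1)$. There is $c_0>0$ such that every $g=g_0+g_1H_1+qH_2$ satisfies*
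$$\langle P\mathcal Dg,H_2\rangle\ge c_0|q|,\qquad\|P\mathcal Dg\|\le\ell|q| .$$

**Proof.** The second bound follows by comparing $g$ with its affine part. For the first, we may assume $q=\pm1$ by homogeneity. Define
$$k(u):=D_0\big(u\xi+q\bar r^2\xi^2/\sqrt2\big).$$
This function is convex and even. It stays within a bounded distance of $\mu|u|$, where $\mu:=D_0(\xi)>0$ by Lemma 2.1. Hence it is $\mu$-Lipschitz, and its slopes tend to $\pm\mu$ at $\pm\infty$.

Expanding $g(rz+\bar r\xi)$ and dropping the terms free of $\xi$ gives
$$\mathcal Dg(z)=k(u+bz),\qquad u=q\bar rg_1,\quad b=\sqrt2\,r\bar r>0 .$$
Let $\psi_u:=P[k(u+b\,\cdot)]$. This function is convex, Lipschitz, nonnegative and unbounded, so it is not affine. Two integrations by parts show that $\sqrt2\langle\psi_u,H_2\rangle$ is the integral of the normal density against the nonzero measure $\psi_u''$. Thus $\langle\psi_u,H_2\rangle>0$.

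This quantity is continuous in $u$. As $u\to\pm\infty$, dominated convergence gives $k(u+bz)-k(u)\to\pm\mu bz$ in $L^2(\gamma)$. Therefore
$$\langle\psi_u,H_2\rangle\to\mu b\,\langle z_+,H_2\rangle=\frac{\mu b}{2\sqrt\pi}>0 .$$
The infimum over $u\in\mathbb R$ and $q=\pm1$ is consequently positive. ∎

**Lemma 5.4.** *In the setting of Lemma 5.3, let $A:=2/c_0$ and $0<\delta<[\ell A(\ell A+5)]^{-1}$. If $R\in L^2(\gamma)$ and $a\ge0$ satisfy*
$$R=P\mathcal D\big(A\delta^{-2}T_\delta R\big)+a\,z_+, \tag{5.4}$$
*then $R=0$ and $a=0$.*

**Proof.** Let $R_2:=\langle R,H_2\rangle$. The function $A\delta^{-2}T_\delta R$ is a quadratic polynomial with $q=AR_2$, plus a remainder of norm at most $A\delta\|R\|$. Since $\langle z_+,H_2\rangle>1/4$ and $\|z_+\|<1$, Lemma 5.3 gives
$$R_2\ge2|R_2|-\ell A\delta\|R\|+a/4,\qquad\|R\|\le\ell A|R_2|+\ell A\delta\|R\|+a .$$
The first inequality implies $|R_2|+a/4\le\ell A\delta\|R\|$. Substituting in the second gives $\|R\|\le\ell A(\ell A+5)\delta\|R\|$. So $R=0$, and then $a=0$. ∎

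We can now prove the main result.

**Theorem 5.1.** *Let $\rho$ be regular and first-order averse, and let $\varepsilon_0>0$. There are $c>0$ and a five-player game, in which player 1 uses $\rho$ and the others use the expectation, with the following properties.*

*(i) Losses are quadratic, action sets are boxes and the prior is common. Assumptions 2.1 and 3.1 hold for every $\zeta^*\in\mathbb R$. The types that are not publicly reported carry at most a fraction $\varepsilon_0$ of the Fisher information.*

*(ii) A BNE-RABL exists for every $t\ge1$.*

*(iii) For every $\zeta^*\in\mathbb R$ and every sequence $(f^t)$ of BNE-RABL,*
$$\liminf_{t\to\infty}\operatorname{err}(f^t)\ge c\qquad\mathbb P_{\zeta^*}\text{-almost surely}.$$

**Proof.** Part (i). Take $\tau_1+\tau_2+\tau_3=\varepsilon_0/2$. This fixes $r$, $c_0$ and $A$. Choose $\tau_4\le\varepsilon_0/2$ so small that $\delta$ satisfies the bound in Lemma 5.4. Set $\lambda:=2A/\delta^2$ and apply Lemma 5.1.

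Part (ii). For fixed $t$ and $y$, the right side of (5.3) maps the set $\{R\in L^2(\gamma):0\le R\le2\}$ into itself. The map is continuous by Lemma 5.2(i), and it is compact because $T_{\delta_t}$ is compact. Schauder's theorem gives a fixed point.

The map is jointly continuous in $(R,y)$, and its range is relatively compact when $y$ is bounded. So the set of fixed points is compact and upper semicontinuous in $y$. It has a Borel selection by the Kuratowski–Ryll-Nardzewski theorem. The formulas above turn this selection into a BNE-RABL.

Part (iii). We claim that, for some $c>0$, every solution of (5.3) with $\sigma(1+|y|)\le c$ has $\bar w\ge c$. This suffices, because $\sigma\to0$, $y\to\zeta^*$ almost surely, and $\operatorname{err}(f^t)\ge\bar w$.

Suppose the claim is false. Then there are solutions, indexed by $j$, with $\sigma_j(1+|y_j|)\to0$ and $\bar w_j\to0$. Their rounds tend to infinity, so $r_j\to r$ and $\delta_j\to\delta$. Also $\|w_j\|^2\le\lambda\bar w_j\to0$. We rescale these solutions to obtain a nonzero solution of (5.4).

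*Step 1: the disturbance.* Let $a_j:=\alpha_j'(0)$, so that $0<a_j\le\sigma_j$. The ratio $\alpha_j'(z)/a_j$ tends to one pointwise and is eventually bounded by $e^{|z|}$. Hence
$$(\alpha_j-\bar\alpha_j)/a_j\to z\quad\text{in }L^2(\gamma). \tag{5.5}$$
It follows that $\varepsilon_j:=\|R_j\|+a_j$ is positive and tends to zero. Along a subsequence, $R_j/\varepsilon_j\to R$ weakly and $a_j/\varepsilon_j\to a\ge0$.

*Step 2: the exposure.* The operators $T_{\delta_j}$ converge in norm to the compact operator $T_\delta$. So $T_{\delta_j}R_j/\varepsilon_j\to T_\delta R$ strongly. Put
$$Y_j:=(T_{\delta_j}R_j)(r_jz+\bar r_j\xi),\qquad Y:=(T_\delta R)(rz+\bar r\xi).$$
Rotations act isometrically and strongly continuously on $L^2(\gamma\otimes\gamma)$. Therefore $Y_j/\varepsilon_j\to Y$ in that space.

*Step 3: the trade.* Let $s_j(z)\in[\lambda^2,4\lambda^2]$ be measurable, and let the risk functionals act on $\xi$. We show that
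$$\frac{D(s_jY_j)}{s_j\varepsilon_j}\to D_0(Y)\quad\text{in }L^2(\gamma). \tag{5.6}$$
Let $Y'$ be a bounded truncation of $Y$. For large $j$, both $s_jY_j$ and $s_j\varepsilon_jY'$ are bounded by $8\lambda^2$. Regularity gives
$$\frac{|D(s_jY_j)-D(s_j\varepsilon_jY')|}{s_j\varepsilon_j}\le(1+\bar\omega_{8\lambda^2})\,\mathbb E_\xi|Y_j/\varepsilon_j-Y'| .$$
Moreover, $D(s_j\varepsilon_jY')/(s_j\varepsilon_j)\to D_0(Y')$ pointwise and boundedly in $z$, and $|D_0(Y')-D_0(Y)|\le\ell\,\mathbb E_\xi|Y'-Y|$. Letting first $j\to\infty$ and then $Y'\to Y$ proves (5.6).

After division by $\varepsilon_j$, both bounds in (5.2) thus converge to $D_0(Y)$. Hence
$$w_j/\varepsilon_j\to\tfrac\lambda2\,\mathcal DT_\delta R=\mathcal D(A\delta^{-2}T_\delta R)\quad\text{in }L^2(\gamma). \tag{5.7}$$

*Step 4: the limit equation.* Divide the equation for $R_j$ in (5.3) by $\varepsilon_j$. The upper truncation in $\varphi$ moves to $1/\varepsilon_j\to\infty$. By (5.5) and (5.7), $R_j/\varepsilon_j$ converges strongly to the right side of (5.4). So $(R,a)$ solves (5.4), and strong convergence gives $\|R\|+a=1$. This contradicts Lemma 5.4. ∎

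The action that stays away from its oracle value is $\bar w$. It belongs to a risk-neutral player who sees only public data. In the same game, Theorem 4.1 gives convergence at rate $t^{-1/2}$ if player 1 becomes risk neutral or if the remaining types are published.

### 5.3 General risk measures and the characterization

Without first-order aversion, the feedback above is negligible at small amplitudes. It can nevertheless sustain itself at a fixed amplitude.

**Theorem 5.2.** *Let $\rho$ be regular and non-neutral. There are $c>0$ and a five-player game with quadratic losses, box action sets and a common prior, satisfying Assumptions 2.1 and 3.1, with the following property. If player 1 uses $\rho$ and the others use the expectation, then for all large $t$ some BNE-RABL has $\operatorname{err}(f^t)\ge c$ at every history.*

**Proof.** *Step 1: the response to a threshold.* By Lemma 2.1, choose $\lambda$ so that $D(s\mathbf 1_{\{\xi>0\}})>0$ for $s\ge\lambda^2$. Let $W(u):=\mathcal W(\mathbf 1_{\{\xi>-u\}})$. By Lemma 5.2(i), $W$ is continuous and nonnegative, is positive at zero, and vanishes at $\pm\infty$.

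Give the block $\{1,2\}$ the limiting correlation $r=1/\sqrt2$. At this correlation, the exposure $g=\mathbf 1_{\{h>k\}}$ produces the trade $W_k(z):=W(z-\sqrt2k)$. Put
$$I(k):=\int W_k\,d\gamma,\qquad J(k):=\langle W_k,H_1\rangle=-I'(k)/\sqrt2 .$$
Since $I>0$ and $I(k)\to0$ as $k\to\infty$, there is $k_2>0$ with $J(k_2)>0$. Let $k_1$ be the largest point of $(0,k_2)$ at which $kJ(k)=\frac12k_2J(k_2)$. Put $\vartheta:=\frac34k_2J(k_2)$. The minima $I_0$ and $J_0$ of $I$ and $J$ on $[k_1,k_2]$ are positive.

*Step 2: the game.* Take the blocks $\{1,2\}$, $\{3\}$ and $\{4\}$, with limiting correlations $r$, $r_3$ and $r_4$. Let $\delta:=rr_3^2r_4$, and let $\delta_t$ be the corresponding product after $t$ rounds.

Player 5 owns a tracker $\bar w\in[0,\lambda]$ and player 3 owns a tracker $x\in[0,\lambda]$, both with target $w$. Player 4 owns $v\in[0,1]$, with target $K((x-\bar w)/\delta-\vartheta)$ for a constant $K>0$. All oracle actions are zero. The equilibrium conditions are $\bar w=\int w\,d\gamma$ and
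$$v=\varphi\Big(K\Big(\frac{T_{\delta_t}w-\bar w}{\delta}-\vartheta\Big)\Big),\qquad w(z)=\mathcal W\big((T_{r_{4,t}}v)(r_tz+\bar r_t\xi)\big). \tag{5.8}$$

*Step 3: an auxiliary map.* Write $w_1:=\langle w,H_1\rangle$, and consider the nonempty closed bounded convex set
$$\mathcal S:=\{(w,k)\in L^2(\gamma)\times[k_1,k_2]:\ 0\le w\le\lambda,\ w_1\ge J_0/2\}.$$
Given $(w,k)\in\mathcal S$, define $v$ by the first equation in (5.8) with $kw_1$ in place of $\vartheta$. Let $w'$ be the right side of the second equation. Let $k'$ be the projection of $k+\vartheta-kw_1$ onto $[k_1,k_2]$. The map $(w,k)\mapsto(w',k')$ is continuous and compact.

The Hermite expansion gives
$$\big\|(T_{\delta_t}w-\bar w)/\delta-w_1z\big\|\le\lambda|\delta_t/\delta-1|+\lambda\delta_t^2/\delta .$$
Recall that $\delta\le r_3^2$ and $w_1\ge J_0/2$. So $v$ is as close to $\mathbf 1_{\{z>k\}}$ in $L^2(\gamma)$ as we wish, uniformly on $\mathcal S$, when $r_3$ is small and $K$ and $t$ are large. If $r_4$ is close to one, the same is true of $T_{r_{4,t}}v$. By Lemma 5.2(i), we can fix $r_3$, $r_4$ and $K$ so that, for all large $t$,
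$$\|w'-W_k\|<\min\{J_0/4,\ I_0/2\}\quad\text{on }\mathcal S. \tag{5.9}$$
We then choose the weights by Lemma 5.1.

*Step 4: the fixed point.* By (5.9) the map sends $\mathcal S$ into itself, so it has a fixed point $(w,k)$. At this point $|w_1-J(k)|<J(k_2)/4$. If $k=k_1$, then $kw_1<\vartheta$ and $k'>k$. If $k=k_2$, then $kw_1>\vartheta$ and $k'<k$. Hence $k$ is interior and $kw_1=\vartheta$.

So $w$ solves (5.8), and $\bar w\ge I_0/2$ by (5.9). Using this solution at every public history gives the required equilibrium. ∎

**Corollary 5.1.** *Let $\rho$ be a regular risk measure. Consider all models satisfying Assumptions 2.1 and 3.1 in which each player uses either $\rho$ or the expectation. The following are equivalent.*

*(i) $\rho$ is the expectation.*

*(ii) In each such model, every sequence of BNE-RABL satisfies $\operatorname{err}(f^t)\to0$ in probability.*

*If $\rho$ is coherent, they are also equivalent to the following.*

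*(iii) In each such model that has a BNE-RABL for every $t\ge1$, some sequence of BNE-RABL satisfies $\operatorname{err}(f^t)\to0$ in probability.*

**Proof.** Under (i) we have $\chi=0$, so Theorem 4.1(a) gives (ii) and (iii). If (i) fails, then Theorem 5.2 contradicts (ii). A non-neutral coherent measure is first-order averse, so in that case Theorem 5.1 contradicts (iii). ∎

The games in Theorems 5.1 and 5.2 have a common prior. Their BNE-BPD therefore exists, is unique, and converges by Theorem 4.1. In the game of Theorem 5.1, its distance from every BNE-RABL stays bounded away from zero with probability tending to one. The asymptotic agreement of the two models, established by Tao and Xu (2026) for public data under dominance, thus does not extend to all strongly monotone games with private data.

## 6 Concluding remarks

In strongly monotone games satisfying our regularity conditions, private learning recovers the oracle equilibrium at the parametric rate when players are epistemically risk neutral. Failure requires private data, epistemic risk aversion and strong interaction together. When all three are present, one player using CVaR can keep every equilibrium away from the oracle BNE, even though all players learn the parameter.

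The results have several limits. The games in Section 5 are constructed for the given risk measure, and their players have different risk attitudes. The non-convergence concerns exact equilibria and does not exclude approximate equilibria near the oracle BNE. The convergence bound is in mean square over types and assumes aleatoric risk neutrality, whereas Tao and Xu (2026) obtain uniform bounds and allow aleatoric risk aversion.

We have not determined whether some convergent equilibrium sequence always exists for measures without first-order aversion, such as the entropic measure. It is also open whether observing rivals' past actions, which partly reveals their data, restores convergence.
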